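# Exact Feasibility Condition and Sharp Noise Bound for Heading-Scheduled Observers of Surface Vehicles with Isotropic Harmonic and Polynomial Disturbance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly when a heading-scheduled observer for an autonomous surface vehicle can be designed through the usual two-vertex linear matrix inequality (LMI). The position is measured with noise, the heading is measured exactly, and the yaw rate varies arbitrarily within a known interval. The observer carries linear models, of any order, of body-fixed and earth-fixed signals. These models are assumed to be isotropic, observable, and free of exponentially growing modes. The LMI, without a prescribed decay rate, is then feasible if and only if no admissible yaw rate equals an undamped earth-fixed frequency minus an undamped body-fixed one. If this condition fails, no estimator of any kind recovers the velocity during a certain steady turn. If it holds, the root-mean-square gain from position noise to velocity error can be made to satisfy an explicit bound that does not depend on the number of modes. Over the class of models, no estimator improves the constant in this bound. The same condition decides whether bounded signals known only through their frequency bands can be separated causally, in this case by a set-membership estimator.

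**Index Terms.** Autonomous surface vehicles, disturbance estimation, linear matrix inequalities, noise sensitivity, velocity estimation.

## I. Introduction

Autonomous surface vehicles (ASVs) often navigate with only a positioning receiver and a compass, so their velocities and disturbances have to be estimated. The unknown signals are naturally described in two frames [2]. Surge, sway, and hydrodynamic forces are attached to the hull. Currents and positioning errors are attached to the earth. The receiver sees both groups at once, mixed by the heading, and a manoeuvre can make one group resemble the other.

On the one hand, the marine control literature offers several observers whose constant gains are rotated by the measured heading. Fossen and Strand use passivity and the damping of the hull [3]. Lindegaard bounds the yaw rate and imposes a common quadratic Lyapunov function at its extreme values [4]. Liu *et al.* apply this idea to extended state observers [5]. Bejarano *et al.* add bounded position noise and obtain a tunable design based on linear matrix inequalities (LMIs) [1]. These works provide sufficient conditions. Two questions are left open in [1]: when the LMIs are feasible, and how the frequencies of noises and disturbances affect the estimation.

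On the other hand, gain-scheduling theory suggests that a simple answer is unlikely. Tests at frozen parameter values are in general conclusive only for slow variations [6], [7]. Common quadratic Lyapunov functions cover arbitrary variations, but are in general conservative [8]. Failure of an LMI therefore does not normally mean that estimation is impossible.

The observer of [1] is the starting point of this work, and it is extended with signal models of any order in both frames. The heading is assumed exact. The models are assumed isotropic, observable, and free of exponentially growing modes. The contributions are the following:

- **Exact feasibility.** Without a prescribed decay rate, the LMI is feasible if and only if some estimator converges during all admissible steady turns. This is decided by subtracting two lists of frequencies (Theorem III.2).
- **Noise sensitivity.** The root-mean-square (RMS) noise gain is bounded explicitly, independently of the number of modes (Theorem III.1). Zigzag manoeuvres show that, over the class of models, the bound is sharp even for non-linear and non-causal estimators (Theorem IV.1).
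- **Decay rates.** For the model of [1], the LMIs are feasible for all yaw-rate bounds and all decay rates. Once any earth-fixed mode is added to it, the feasible decay rates are bounded (Theorem III.3).
- **Unknown frequencies.** For bounded signals with spectra in given compact sets, the same test decides whether causal estimation is possible (Theorem IV.2).

The main argument turns an infeasibility certificate of the LMI, obtained by semidefinite duality [9], into a steady turn whose yaw rate is a Hermitian matrix. The dissipative part of the certificate is removed by a trace argument and by time reversal. What remains is a question about the angle between two spectral subspaces, of the type studied in [10]–[13]. The angle estimate needed here is proved in full.

Section II states the model and the problem. Section III contains the design and its feasibility analysis. Section IV compares the design with arbitrary estimators, treats frequency bands, and revisits the test case of [1]. Section V concludes.

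## II. Problem formulation

### A. Preliminaries

Planar vectors are written as complex numbers, so a rotation by $\psi$ is multiplication by $e^{i\psi}$. A star denotes the conjugate transpose, a bar denotes entrywise conjugation, and $\mathrm{He}(X)=X+X^*$. Moreover, $\operatorname{sinc}t=(\sin t)/t$ and

$$\|s\|_{\rm rms}^2=\limsup_{T\to\infty}\frac1T\int_0^T|s(t)|^2dt .$$

**Definition 1.** An error $e$ driven by inputs $\omega$ and $n$ is *uniformly input-to-state stable* (ISS) if

$$\|e(t)\|\le K\big(\exp(-ct)\|e(0)\|+\|\omega\|_\infty+\|n\|_\infty\big),\qquad t\ge0,$$

with constants $K,c>0$ common to all admissible headings.

### B. ASV Dynamics

Let $p$ be the position, $\nu$ the surge–sway velocity, and $\sigma$ the lumped disturbance. The positional model of [1] is

$$\dot p=e^{i\psi}\nu,\qquad \dot\nu=\tau_a+\sigma,\qquad \dot\sigma=\omega_p,\qquad y=p+n, \tag{1}$$

where $\tau_a$ is the known acceleration produced by the actuators.

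Suppose now that a current $v_c$ is added to $\dot p$, and that a structured error $p_w$ is added to $y$. Set $\xi=p+p_w$ and $f=v_c+\dot p_w$. With linear signal models in both frames, one obtains

$$
\begin{aligned}
\dot\xi&=e^{i\psi}\nu+f, & y&=\xi+n,\\
\dot x_b&=A_bx_b+\tau+\omega_b, & \nu&=c_bx_b,\\
\dot x_e&=A_ex_e+\omega_e, & f&=c_ex_e .
\end{aligned}\tag{2}
$$

Here $x_b\in\mathbb C^{n_b}$ is body-fixed, $x_e\in\mathbb C^{n_e}$ is earth-fixed, and $\tau$ is known. Model (1) is the case $n_e=0$, $x_b=(\nu,\sigma)$. The models are complex-linear, that is, *isotropic*: they treat all horizontal directions alike.

**Assumption 1.** The pairs $(A_b,c_b)$ and $(A_e,c_e)$ are observable, and $n_e=0$ is allowed. No eigenvalue of $A_b$ or $A_e$ has positive real part. At least one eigenvalue of $A_b$ lies on the imaginary axis.

**Assumption 2.** The heading is measured exactly. It is *admissible*, meaning that it is Lipschitz and $r=\dot\psi\in[r_{\min},r_{\max}]$ almost everywhere, for known $r_{\min}<r_{\max}$.

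**Assumption 3.** The signals $n$ and $\omega=(0,\omega_b,\omega_e)$ are measurable and bounded. Their bounds need not be known.

**Remark 1.** Assumption 1 admits polynomials, any number of sinusoids, their products, and damped modes. Assumption 2 places no limit on how fast $r$ changes, and the observer will not use $r$.

The undamped frequencies in the two frames are

$$\mathcal F_b=\{\mu\in\mathbb R: i\mu\in\operatorname{spec}A_b\},\qquad \mathcal F_e=\{\lambda\in\mathbb R: i\lambda\in\operatorname{spec}A_e\}.$$

By observability, every eigenvector can be scaled to have output one. Hence, for $\tau=0$ and $\omega=0$, every trigonometric polynomial with frequencies in $\mathcal F_b$ is a possible $\nu$, and likewise for $\mathcal F_e$ and $f$.

The *critical yaw rates* form the set $\mathcal R=\{\lambda-\mu:\lambda\in\mathcal F_e,\ \mu\in\mathcal F_b\}$. The condition studied below is

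$$\mathcal R\cap[r_{\min},r_{\max}]=\emptyset. \tag{3}$$

The following constants will be used:

$$r_0=\frac{r_{\max}+r_{\min}}2,\qquad \rho=\frac{r_{\max}-r_{\min}}2,\qquad \mu_0=\max_{\mu\in\mathcal F_b}|\mu+r_0| .$$

Thus (3) reads $\operatorname{dist}(r_0,\mathcal R)>\rho$, where the distance to the empty set is infinite.

### C. Observer Structure

Let $\chi=(\xi,x_b,x_e)$ and $C=[1\ \ 0\ \ 0]$, and define

$$A=\begin{bmatrix}0&c_b&c_e\\0&A_b&0\\0&0&A_e\end{bmatrix},\quad S=\operatorname{diag}(1,0,I),\quad T_\psi=\operatorname{diag}(e^{-i\psi},I,e^{-i\psi}I).$$

The observer of [1], written for (2), is

$$\dot{\hat\chi}=T_\psi^*AT_\psi\hat\chi+(0,\tau,0)+T_\psi^*L\,e^{-i\psi}(y-C\hat\chi), \tag{4}$$

with a constant gain $L$. Since $\dot T_\psi=-irST_\psi$, the rotated error $z=T_\psi(\chi-\hat\chi)$ satisfies

$$\dot z=(A_r-LC)z+T_\psi\omega-Le^{-i\psi}n,\qquad A_r=A-irS. \tag{5}$$

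For a decay rate $\delta\ge0$, the gain is $L=-P^{-1}W$, where

$$P\succ0,\qquad \mathrm{He}(PA_r+WC)+2\delta P\prec0\quad\text{for } r\in\{r_{\min},r_{\max}\}. \tag{6}$$

**Remark 2.** For model (1), write each complex entry as a real $2\times2$ block. A large multiple of a solution of (6) then satisfies the stability and pole-placement constraints of [1], with $\delta_{p,1}=\delta$. The remaining constraint there holds for large $\beta_p$. Conversely, allowing unstructured real matrices in (6) gains nothing, because averaging a solution with its image under a quarter turn makes it complex-linear.

**Definition 2.** An *estimator* is any map from the records $(\psi,\tau,y)$ on $[0,\infty)$ to a measurable signal $\hat\nu$. It may be non-linear and non-causal. Its *noise gain* is the infimum of all $\gamma$ such that $\|\nu-\hat\nu\|_{\rm rms}\le\gamma\|n\|_{\rm rms}$ for all admissible headings, all bounded $n$, and all solutions of (2) with $\omega=0$.

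**Problem 1.** Determine (i) when (6) is feasible, and (ii) how the observer (4) compares with arbitrary estimators, both in existence and in noise gain.

## III. Observer Design and Analysis

### A. Auxiliary Results

**Lemma 1.** Let $H$ be a self-adjoint operator on a Hilbert space, and let $\Omega$ be self-adjoint with $r_{\min}I\preceq\Omega\preceq r_{\max}I$. Let $g$ belong to the spectral subspace of $H$ for a non-empty compact set $\mathcal F$. For $\Delta>\rho$, let $E$ be the spectral projection of $H+\Omega$ for the set $\{s:\operatorname{dist}(s,\mathcal F+r_0)<\Delta\}$. Then

$$\|Eg\|\ge\cos\Big(\frac{\pi\rho}{2\Delta}\Big)\|g\|. \tag{7}$$

*Proof.* Moving $r_0I$ from $\Omega$ to $H$ and rescaling, assume that $r_0=0$, $\Delta=1$, and $\|g\|=1$. Take a unit vector $h\in\ker E$ and set

$$g_t=e^{itH}g,\qquad h_t=e^{it(H+\Omega)}h,\qquad \phi(t)=\operatorname{Re}\langle g_t,h_t\rangle .$$

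It suffices to prove that $\phi(0)\le\sin(\pi\rho/2)$.

*Step 1: two properties of $\phi$.* The function $\phi$ is continuously differentiable. Since $\operatorname{Re}\langle i\Omega g_t,g_t\rangle=0$,

$$|\dot\phi|=|\operatorname{Re}\langle i\Omega g_t,h_t-\phi g_t\rangle|\le\rho\sqrt{1-\phi^2}.$$

Hence $(\phi,\dot\phi/\rho)$ stays in the closed unit disc.

Next, approximate the spectral variables of $g$ and $h$ by step functions with values in their respective spectral sets. This shows that $\phi$ is a pointwise limit of trigonometric polynomials, bounded by one, whose frequencies have modulus at least one.

*Step 2: periodisation.* For an integer $N\geq 2$, let $k(t)=\operatorname{sinc}^2(t/(2N))$ and

$$\phi_N(t)=\sum_{j\in\mathbb Z}k(t+2\pi Nj)\,\phi(t+2\pi Nj).$$

This function has period $2\pi N$, and $\phi_N(0)=\phi(0)$. The Fourier transform of $k$ vanishes outside $(-1/N,1/N)$. By Step 1 and dominated convergence, the Fourier coefficients of $\phi_N$ vanish at the frequencies $l/N$ with $|l|\le N-1$.

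The weights $k(t+2\pi Nj)$ are non-negative and sum to one. The absolute values of their derivatives sum to $O(1/N)$, uniformly in $t$. Fix $0<c<1$. By convexity of the disc, for large $N$ the function $u=c\phi_N$ satisfies $u^2+\dot u^2/\rho^2<1$. Thus $\vartheta=\arcsin u$ satisfies $|\dot\vartheta|<\rho$.

*Step 3: counting zeros.* Let $Z(t)=\arcsin(\cos t)$, a triangular wave with slopes $\pm1$, and let $q=u-\sin(\rho Z)$. The function $\sin(\rho Z)$ changes sign under a shift by $\pi$, so it has only odd integer frequencies. Therefore the Fourier coefficients of $q$ also vanish at $l/N$ for $|l|\le N-1$.

The sign of $q$ is that of $\vartheta-\rho Z$, which is strictly monotone on each interval $[j\pi,(j+1)\pi]$. Suppose that $u(0)>\sin(\pi\rho/2)$. Then $\vartheta-\rho Z$ is positive at zero, decreasing on $[-\pi,0]$, and increasing on $[0,\pi]$. It has no zero on these two intervals, so $q$ has at most $2N-2$ zeros per period.

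Let $t_1,\dots,t_{2m}$ be the sign changes of $q$ in a period, where $m\le N-1$. The product $\prod_j\sin((t-t_j)/(2N))$ has frequencies $l/N$ with $|l|\le m$, so it is orthogonal to $q$. However, it changes sign exactly where $q$ does, which is a contradiction. Hence $c\phi(0)\le\sin(\pi\rho/2)$, and $c\to1$ finishes the proof. ∎

**Remark 3.** Lemma 1 is used here as a tool. It is a non-linear form of the estimate $\|(I-E)g\|\le\frac{\pi\rho}{2\Delta}\|g\|$ of Bhatia, Davis, and McIntosh [11], [12, Prop. 2.1], which is informative only for $\rho<2\Delta/\pi$. When the spectral sets do not interlace, the factor $\pi/2$ can be dropped [10]. Related bounds appear in [12], [13]. Steps 2 and 3 adapt Hörmander's approach to Bohr's inequality [14], based on Levitan's periodisation and the Sturm–Hurwitz count of sign changes.

The next lemma describes the obstructions to the LMI. Its first step is the standard theorem of alternatives [9].

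**Lemma 2.** Let $\Theta$ be Hermitian. Suppose that no $P\succ0$ satisfies $\mathrm{He}(PA_r)+2\delta P+\Theta\prec0$ at both $r=r_{\min}$ and $r=r_{\max}$. Then there exist a non-zero matrix $X$, with row blocks $x$, $X_b$, $X_e$, and square matrices $F$ and $\Omega=\Omega^*$ such that

$$r_{\min}I\preceq\Omega\preceq r_{\max}I,\qquad \mathrm{He}(F)\succeq-2\delta I,\qquad \operatorname{tr}(X^*\Theta X)\ge0, \tag{8}$$

$$c_bX_b+c_eX_e=x(F+i\Omega),\qquad A_bX_b=X_bF,\qquad A_eX_e=X_e(F+i\Omega). \tag{9}$$

*Proof.* Write $r_1=r_{\min}$ and $r_2=r_{\max}$. The pairs

$$\big(\mathrm{He}(PA_{r_j})+2\delta P+\Theta+D_j\big)_{j=1,2},\qquad P,D_1,D_2\succ0,$$

form an open convex set that does not contain zero. Some non-zero Hermitian pair $(Q_1,Q_2)$ therefore has a non-negative trace pairing with all of them. Put $Q=Q_1+Q_2$. Scaling $D_j$ and $P$ up, and then down to zero, gives

$$Q_j\succeq0,\qquad J:=\sum_j\mathrm{He}(A_{r_j}Q_j)+2\delta Q\succeq0,\qquad \operatorname{tr}(\Theta Q)\ge0 .$$

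Factor $Q=XX^*$ with $X$ of full column rank. Then $Q_j=X\Pi_jX^*$, where $\Pi_j\succeq0$ and $\Pi_1+\Pi_2=I$. Set $\Omega=r_1\Pi_1+r_2\Pi_2$ and $Y=AX-iSX\Omega$, so that

$$J=YX^*+XY^*+2\delta XX^* .$$

If $X^*v=0$, then $v^*Jv=0$. Hence $Jv=XY^*v=0$, and so $Y^*v=0$. It follows that $Y=XF$ for some $F$, which is (9). Finally, $J=X(\mathrm{He}(F)+2\delta I)X^*\succeq0$ completes (8). ∎

### B. Gain Design and Noise Sensitivity

Assume (3). Choose any finite $\Delta$ with $\rho<\Delta\le\operatorname{dist}(r_0,\mathcal R)$, and define

$$\gamma_0=\frac{\mu_0+\Delta}{\cos\big(\pi\rho/(2\Delta)\big)} . \tag{10}$$

Let $C_\nu=[0\ \ c_b\ \ 0]$. The gain is computed as $L=\gamma^2P^{-1}C^*$, where

$$P\succ0,\qquad \mathrm{He}(PA_r)+C_\nu^*C_\nu-\gamma^2C^*C\prec0\quad\text{for } r\in\{r_{\min},r_{\max}\}. \tag{11}$$

**Theorem III.1.** Let Assumptions 1–3 and condition (3) hold. Then (11) is feasible for every $\gamma>\gamma_0$. If $\mathcal F_e=\emptyset$, it is feasible for every $\gamma>\mu_0+\rho$.

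Any solution of (11), together with $W=-\gamma^2C^*$, solves (6) for $\delta=0$. The resulting observer has a uniformly ISS error. Moreover, there is a constant $K_\omega$ such that, for every admissible heading and every $T>0$,

$$\int_0^T|\nu-\hat\nu|^2dt\le z(0)^*Pz(0)+\gamma^2\int_0^T|n|^2dt+K_\omega\int_0^T\|\omega\|^2dt . \tag{12}$$

In particular, its noise gain is at most $\gamma$.

*Proof.* Suppose that (11) is infeasible. Apply Lemma 2 with $\delta=0$ and $\Theta=C_\nu^*C_\nu-\gamma^2C^*C$. Matrices act on row vectors from the right. Write

$$g=c_bX_b,\qquad h=c_eX_e,\qquad F=iH+D,$$

with $H$ Hermitian and $D\succeq0$. With $d=xD$, relations (8) and (9) give

$$\|g\|\ge\gamma\|x\|,\qquad g+h=ix(H+\Omega)+d. \tag{13}$$

*Step 1: the signal models see no dissipation.* The row space $\mathcal B$ of $X_b$ is invariant under $F$. The restriction of $F$ to $\mathcal B$ is annihilated by the characteristic polynomial of $A_b$. By Assumption 1, its trace has non-positive real part.

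In an orthonormal basis $v_j$ of $\mathcal B$, this real part equals $\sum_jv_jDv_j^*\ge0$. Hence $D$ vanishes on $\mathcal B$. Consequently, $\mathcal B$ is spanned by eigenvectors of $H$ with eigenvalues in $\mathcal F_b$.

The same argument applies to $F+i\Omega$ and the row space $\mathcal E$ of $X_e$. Thus $D$ vanishes on $\mathcal E$, and $\mathcal E$ is spanned by eigenvectors of $H+\Omega$ with eigenvalues in $\mathcal F_e$. In particular, $d$ is orthogonal to $\mathcal B+\mathcal E$.

*Step 2: removal of $d$ by time reversal.* Define the doubled row vectors

$$\tilde g=(g,\bar g),\quad \tilde h=(h,\bar h),\quad \tilde x=(x,-\bar x),\quad \tilde d=(d,\bar d),\quad \tilde q=(d,-\bar d).$$

Since $xDx^*$ is real, $\tilde x\tilde d^*=0$ and $\tilde x\tilde q^*=2xDx^*$. If $d=0$, set $G=0$. Otherwise $xDx^*>0$, and one sets

$$G=-i\,\frac{\tilde q^*\tilde d-\tilde d^*\tilde q}{2xDx^*}.$$

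The matrix $G$ is Hermitian and satisfies $i\tilde xG=\tilde d$. It annihilates $(v,0)$ and $(0,\bar v)$ for all $v\in\mathcal B+\mathcal E$.

Put $\tilde H=\operatorname{diag}(H,\bar H)+G$ and $\tilde\Omega=\operatorname{diag}(\Omega,\bar\Omega)$. The equality in (13) and its conjugate become

$$\tilde g+\tilde h=i\tilde x(\tilde H+\tilde\Omega). \tag{14}$$

By Step 1, $\tilde g$ lies in the spectral subspace of $\tilde H$ for $\mathcal F_b$. Likewise, $\tilde h$ lies in that of $\tilde H+\tilde\Omega$ for $\mathcal F_e$.

*Step 3: contradiction.* Let $E$ be the projection of Lemma 1 for $\tilde H$, $\tilde\Omega$, $\mathcal F_b$, and $\Delta$. The choice of $\Delta$ gives $\tilde hE=0$. On the range of $E$, the norm of $\tilde H+\tilde\Omega$ is at most $\mu_0+\Delta$. By (7) and (14),

$$\cos\Big(\frac{\pi\rho}{2\Delta}\Big)\|\tilde g\|\le\|\tilde gE\|\le(\mu_0+\Delta)\|\tilde x\| .$$

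Therefore $\|g\|\le\gamma_0\|x\|$.

If $\mathcal F_e=\emptyset$, then $h=0$. Multiplying the equality in (13) by $g^*$ gives

$$\|g\|^2\le\|x\|\,\|g(H+\Omega)\|\le(\mu_0+\rho)\|x\|\,\|g\|.$$

In either case, the inequality in (13) forces $x=0$ and $g=0$, and then $h=0$. By (9), $c_bA_b^jX_b=gF^j=0$ and $c_eA_e^jX_e=h(F+i\Omega)^j=0$ for all $j\ge0$. Observability gives $X=0$, a contradiction. Hence (11) is feasible.

*Step 4: error estimates.* With $W=-\gamma^2C^*$, inequality (11) implies (6) for $\delta=0$. Since (11) is affine in $r$, it holds on the whole interval with some margin $\epsilon I$, $\epsilon>0$. Along (5), the function $V=z^*Pz$ satisfies

$$\dot V\le-\epsilon\|z\|^2-|C_\nu z|^2-\gamma^2|Cz+e^{-i\psi}n|^2+\gamma^2|n|^2+2\|P\|\,\|z\|\,\|\omega\| .$$

Since $C_\nu z=\nu-\hat\nu$, it follows that

$$\dot V+|\nu-\hat\nu|^2\le-\frac\epsilon2\|z\|^2+\gamma^2|n|^2+\frac{2\|P\|^2}{\epsilon}\|\omega\|^2 .$$

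Integration gives (12). Since $T_\psi$ is unitary, the same inequality gives uniform ISS. ∎

**Remark 4.** The bound (10) does not depend on the number of modes, on their multiplicities, or on their spacing within one frame. The two sets of frequencies may interlace in any pattern. The constants in Definition 1 and $K_\omega$ do depend on the model and on $\gamma$.

### C. Exact Feasibility Condition

**Theorem III.2.** Under Assumptions 1–3, the following statements are equivalent.

1. No critical yaw rate is admissible, that is, (3) holds.
2. The LMI (6) is feasible for $\delta=0$.
3. For some constant gain $L$, the error of the observer (4) is uniformly ISS.
4. Some estimator achieves $\hat\nu(t)-\nu(t)\to0$ for all solutions of (2) with $\omega=0$, $n=0$, and a constant yaw rate in $[r_{\min},r_{\max}]$.

*Proof.* Statement 1 implies 2 by Theorem III.1.

If 2 holds, then (6) holds on the whole interval with a uniform margin. Along (5), $V=z^*Pz$ satisfies $\dot V\le-\epsilon\|z\|^2+K\|z\|(\|\omega\|+|n|)$ for some $\epsilon,K>0$. This gives 3, and 3 clearly implies 4.

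Finally, suppose that 1 fails, so that $r=\lambda-\mu$ is admissible for some $\lambda\in\mathcal F_e$ and $\mu\in\mathcal F_b$. Then

$$\psi=rt,\qquad \nu=e^{i\mu t},\qquad f=-e^{i\lambda t},\qquad \xi=0 \tag{15}$$

is a solution with $\tau=0$ and $\omega=0$. Its record equals that of the zero solution with the same heading, although $|\nu|=1$. No estimator converges for both solutions, so 4 fails. ∎

Thus, as far as existence is concerned, nothing is lost by using a constant gain, by using a common quadratic Lyapunov function, or by allowing arbitrarily fast changes of the yaw rate.

**Remark 5.** Suppose that the model matrices are real and $r_{\min}=-r_{\max}$. Then the same condition is exact for vehicles rotating in three dimensions. Let each state component belong to $\mathbb R^3$, and replace $e^{i\psi}$ by a measured rotation $R$. Here $\dot R=R\Sigma$, with $\Sigma$ skew-symmetric and $\|\Sigma\|\le r_{\max}$.

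Conjugation exchanges the two inequalities in (6), so $P$ and $W$ can be taken real. The error matrix is $(A-LC)\otimes I-S\otimes\Sigma$. At each instant, a unitary diagonalisation of $\Sigma$ splits the Lyapunov inequality for $P\otimes I$ into three copies of (6) with $|r|\le r_{\max}$. This proves sufficiency. Necessity follows from (15) in a fixed plane.

### D. Velocity of Convergence

Since (6) is strict, condition (3) also gives feasibility for small $\delta>0$. Large decay rates behave differently.

**Theorem III.3.** Let Assumptions 1 and 2 hold, with $n_b\ge2$. Then (6) is feasible for every $\delta\ge0$ if and only if $n_e=0$. In particular, the positional LMIs of [1] are feasible for all finite yaw-rate bounds and all $\delta_{p,1}\ge0$.

*Proof.* Let $n_e=0$, and consider Lemma 2 with $\Theta=-C^*C$. A certificate would have $x=0$ by (8). Then $c_bX_b=0$ by (9), and $X_b=0$ by observability. No certificate exists, so (6) is feasible with $W=-C^*/2$.

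Now let $n_e\ge1$. Take $\beta$ and $v$ with $A_ev=\beta v$ and $c_ev=1$, and set

$$g=[1\ \ 0],\qquad \Omega=\begin{bmatrix}r_0&\rho\\ \rho&r_0\end{bmatrix},\qquad F=\begin{bmatrix}\beta-ir_0&-i\rho\\ F_{21}&F_{22}\end{bmatrix}.$$

Then $g(F+i\Omega)=\beta g$. Since $\rho\ne0$, the second row of $F$ can be chosen so that its characteristic polynomial divides that of $A_b$.

Define $X_b$ by $c_bA_b^jX_b=gF^j$ for $0\le j<n_b$. By the Cayley–Hamilton theorem, this identity also holds for $j=n_b$, and so $A_bX_b=X_bF$. With $x=0$ and $X_e=-vg$, all of (9) holds.

The eigenvalues of $\Omega$ are $r_1=r_{\min}$ and $r_2=r_{\max}$. Let $\Pi_1,\Pi_2$ be its spectral projections. Since $CX=0$, a solution of (6) would give

$$0>\sum_j\operatorname{tr}\Big(\Pi_jX^*\big[\mathrm{He}(PA_{r_j}+WC)+2\delta P\big]X\Big)=\operatorname{tr}\Big(X^*PX\big[\mathrm{He}(F)+2\delta I\big]\Big).$$

The right-hand side is non-negative for $\delta\ge\|F\|$, so (6) is infeasible for these rates. ∎

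**Remark 6.** The case $n_e=0$ can also be obtained by classical high-gain scaling [15]. The second part of the proof shows why Assumption 1 excludes growing modes. Adding $\delta I$, with $\delta\ge\|F\|$, to $A_b$, $A_e$, and $F$ gives a model whose LMI fails even at zero decay rate. Yet every admissible steady turn of that model is observable, provided that $A_b$ and $A_e-irI$ have no common eigenvalue for $r\in[r_{\min},r_{\max}]$.

## IV. Performance limits

### A. Comparison with Arbitrary Estimators

**Theorem IV.1.** Let Assumptions 1–3 hold.

1. For every model, every estimator has noise gain at least $\mu_0+\rho$.
2. Let $r_{\max}=-r_{\min}=\rho<\Delta$, and let $\varepsilon>0$. There is a model with real matrices and $\operatorname{dist}(0,\mathcal R)=\Delta$ for which every estimator has noise gain at least $(1-\varepsilon)\gamma_0$.

*Proof.* Consider a solution with $\tau=0$, $\omega=0$, and bounded $\xi$. The noise $n=-\xi$ gives $y=0$, which is also the record of the noiseless zero solution. An estimator with finite noise gain $\gamma$ must have $\|\hat\nu\|_{\rm rms}=0$ on this record. Therefore

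$$\|\nu\|_{\rm rms}\le\gamma\|\xi\|_{\rm rms}. \tag{16}$$

For statement 1, choose $\mu\in\mathcal F_b$ and an admissible $r$ with $|\mu+r|=\mu_0+\rho$. Apply (16) to

$$\psi=rt,\qquad \nu=e^{i\mu t},\qquad f=0,\qquad \xi=\frac{e^{i(\mu+r)t}}{i(\mu+r)}.$$

For statement 2, rescale time so that $\Delta=1$, and put $c_0=\cos(\pi\rho/2)$. All norms below are RMS norms. Consider the zigzag heading

$$\psi(t)=\rho\arcsin(\sin t).$$

The function $\cos\psi$ has period $\pi$ and minimum $c_0$. The function $\sin\psi$ changes sign under a shift by $\pi$.

Fix $\epsilon>0$. Choose a trigonometric polynomial $h$ with even frequencies, concentrated near the minima of $\cos\psi$, so that $\|h\|=1$ and $\|h\cos\psi\|<c_0+\epsilon$. Choose a trigonometric polynomial $q$ with odd frequencies so that $\|ih\sin\psi+q\|<\epsilon$. Then $u=he^{i\psi}+q$ satisfies $\|u\|<c_0+2\epsilon$. Since $u$ is Lipschitz, its Fourier coefficients satisfy $\sum_k(1+|k|)^2|u_k|^2<\infty$.

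Let $m$ be an even bound on the degrees of $h$ and $q$. For even $N>0$, let $\mathcal F_b$ and $\mathcal F_e$ consist of the even and the odd integers in $[-N-m,N+m]$, respectively. Both sets are symmetric, so they are realised by real observable companion models. For these models, $\gamma_0=(N+m+1)/c_0$.

Let $a_0\ge c_0$ be the mean of $e^{i\psi}$, and set

$$b_N=u_{-N}/a_0,\qquad \nu=e^{iNt}h-b_N,\qquad f=e^{iNt}q .$$

The function $e^{i\psi}\nu+f=e^{iNt}u-b_Ne^{i\psi}$ has zero mean. Let $\xi$ be its periodic primitive of zero mean. Then

$$N\|\xi\|\le\Big(\sum_{k\ne-N}\frac{N^2|u_k|^2}{(N+k)^2}\Big)^{1/2}+N|b_N| .$$

Here $Nb_N\to0$, and $N/|N+k|\le1+|k|$ for $k\ne-N$. Dominated convergence gives $\limsup_N N\|\xi\|\le\|u\|$, while $\|\nu\|\to1$. By (16), for large $N$ every estimator satisfies

$$\frac{\gamma}{\gamma_0}\ge\frac{c_0}{c_0+3\epsilon}.$$

Taking $\epsilon$ small proves the claim. ∎

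**Remark 7.** Theorems III.1 and IV.1 also compare the observer with the best estimator for each individual model. If $\mathcal F_e=\emptyset$, the infimum of the noise gain is exactly $\mu_0+\rho$, both over the observers (4) and over all estimators. If $\operatorname{dist}(r_0,\mathcal R)\ge2\rho$, the choice $\Delta=2\rho$ shows that the two infima differ by a factor of at most $2\sqrt2$.

### B. Signals Known Only through Their Frequency Bands

The individual frequencies are often unknown. In this subsection the finite-order models are dropped, and $\mathcal F_b$ and $\mathcal F_e$ are arbitrary non-empty compact sets. The set $\mathcal R$ and condition (3) are defined as before. The *spectrum* of a bounded function is the support of its distributional Fourier transform.

Fix an amplitude bound $U>0$, a noise bound $n_0\ge0$, and a window length $T>0$. A triple $(\xi,\nu,f)$ is *consistent at time $t$* if the following conditions hold:

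- The functions $\nu$ and $f$ are continuous on $\mathbb R$, are bounded by $U$, and have spectra in $\mathcal F_b$ and $\mathcal F_e$, respectively.
- On $[t-T,t]$, one has $\dot\xi=e^{i\psi}\nu+f$ and $|y-\xi|\le n_0$.

Selecting any consistent triple defines a causal set-membership estimator with a finite window. Since $\sigma=\dot\nu-\tau_a$, it also estimates the lumped disturbance.

**Theorem IV.2.** Let Assumption 2 hold. If (3) holds, there are constants $K,c,\theta>0$, depending only on $\mathcal F_b$, $\mathcal F_e$, and the yaw-rate bounds, such that any two triples consistent at time $t$ satisfy

$$|\nu_1(t)-\nu_2(t)|+|\dot\nu_1(t)-\dot\nu_2(t)|\le KU\Big[\Big(\frac{n_0}U\Big)^{\theta}+e^{-cT}\Big]. \tag{17}$$

If (3) fails, there are an admissible steady turn and two triples, consistent for $n_0=0$ and every $t$ and $T$, whose velocities differ in modulus by $2U$ at all times.

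*Proof.* For the last statement, multiply the signals $\nu$ and $f$ in (15) by $U$ and by $-U$.

Assume (3) and take $t=0$. Subtract the two triples and divide by $2U$. This gives a triple with $|\nu|,|f|\le1$ on $\mathbb R$ and $|\xi|\le\eta:=n_0/U$ on $[-T,0]$.

Let $b=\max_{\mu\in\mathcal F_b}|\mu|$. The function $\nu$ extends to an entire function with $|\nu(\zeta)|\le e^{b|\operatorname{Im}\zeta|}$, and Bernstein's inequality gives $|\dot\nu|\le b$ on $\mathbb R$ [16]. One may therefore assume that $\eta<1$.

Extend $\psi$ admissibly from $[-T,0]$ to $\mathbb R$, and extend $\xi$ by its differential equation, so that $|\dot\xi|\le2$. Define

$$\Delta=\operatorname{dist}(r_0,\mathcal R),\qquad \kappa=\frac{\Delta-\rho}3,\qquad \ell=\min\Big\{\frac T2,\ \frac1\kappa\log\frac1\eta\Big\}.$$

*Step 1: the velocity is small in the past.* Let $0\le a\le\ell$ and $m=\lfloor\kappa a/e\rfloor$. Suppose first that $m\ge3$, and set

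$$v(s)=\operatorname{sinc}\big(\kappa(s+a)/m\big),\qquad w=v^m .$$

The window $w$ has spectrum in $[-\kappa,\kappa]$ and satisfies

$$w(-a)=1,\qquad |w|\le|v|^{m-1},\qquad |\dot w|\le\kappa|v|^{m-1}.$$

For $|s+a|\le a$, one has $|\xi(s)|\le\eta$. For $|s+a|\ge a$, one has $|\xi(s)|\le\eta+2|s+a|$ and $|v(s)|^{m-1}\le e^{1-m}a^2/(s+a)^2$. Using $\eta\le e^{-\kappa a}$ and $e<3$, it follows that

$$\|v^{m-1}\xi\|_{L^2}\le\eta\sqrt{3a}+3e^{1-m}a^{3/2}\le K_0e^{-\kappa a/3}, \tag{18}$$

where $K_0$ depends only on $\kappa$.

Apply Lemma 1 in $L^2(\mathbb R)$, with $H=-i\,d/ds$ and $\Omega$ equal to multiplication by $r(s)$. Then $H+\Omega=e^{-i\psi}He^{i\psi}$. Use the vector $w\nu$, the set $\mathcal F=\mathcal F_b+[-\kappa,\kappa]$, and the distance $\Delta'=\Delta-2\kappa>\rho$.

Let $\Pi$ be the Fourier projection onto the bounded set $\{\operatorname{dist}(\cdot,\mathcal F+r_0)<\Delta'\}$. The spectrum of $wf$ lies in $\mathcal F_e+[-\kappa,\kappa]$, so $\Pi(wf)=0$. Hence

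$$\cos\Big(\frac{\pi\rho}{2\Delta'}\Big)\|w\nu\|_{L^2}\le\|\Pi(e^{i\psi}w\nu)\|_{L^2}=\big\|\Pi\big((w\xi)'-\dot w\xi\big)\big\|_{L^2}\le(\mu_0+\Delta)\|v^{m-1}\xi\|_{L^2}.$$

Since $w\nu$ has spectrum in a fixed bounded set, its value at $-a$ is bounded by a constant times its $L^2$ norm. Together with (18), this gives

$$|\nu(-a)|\le K_1e^{-\kappa a/3},\qquad 0\le a\le\ell . \tag{19}$$

The case $m<3$ is covered by $|\nu|\le1$ after enlarging $K_1\ge1$.

*Step 2: continuation to the present.* Put $\lambda_0=\exp(-12\pi(b+\kappa)/\kappa)$ and $h=\lambda_0\ell$. Poisson's inequality for bounded analytic functions in each half-plane gives

$$\log|\nu(\zeta)|\le b|\operatorname{Im}\zeta|+\frac{|\operatorname{Im}\zeta|}\pi\int_{\mathbb R}\frac{\log|\nu(s)|}{|s-\zeta|^2}\,ds .$$

Let $|\zeta|=h$. On $[-\ell,-h]$, use (19) and $|s-\zeta|\le2|s|$. Elsewhere, use $|\nu|\le K_1$. The result is

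$$\log|\nu(\zeta)|\le\log K_1+\Big(b-\frac\kappa{12\pi}\log\frac\ell h\Big)|\operatorname{Im}\zeta|=\log K_1-\kappa|\operatorname{Im}\zeta| .$$

The mean of $|\operatorname{Im}\zeta|$ over this circle is $2h/\pi$. At points with $|\zeta|\le h/2$, the normalised Poisson kernel of the disc is at least $1/3$. Subharmonicity of $\log|\nu|$ therefore gives

$$|\nu(\zeta)|\le K_1e^{-\theta\kappa\ell}\quad\text{for }|\zeta|\le h/2,\qquad \theta=\frac{2\lambda_0}{3\pi}.$$

If $h\ge2$, Cauchy's estimate gives the same bound for $|\dot\nu(0)|$. If $h<2$, the inequality $|\dot\nu(0)|\le b$ gives it with a larger constant. Finally, $e^{-\theta\kappa\ell}\le\eta^\theta+e^{-\theta\kappa T/2}$, which proves (17). ∎

### C. Application to a Test Case

The simulations of [1] use $r_{\max}=-r_{\min}=0.8727$ rad/s and position noise between 0.1 and 0.5 Hz. Table I lists what the theorems imply for that setting. All entries are analytical consequences, and no simulation is involved.

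**TABLE I. Consequences for the test case of [1]**

| Question | Answer | Theorem |
|---|---|---|
| Are the LMIs for model (1) feasible? | Yes, for every $\delta_{p,1}\ge0$ | III.3 |
| What is the infimal RMS gain from position noise to velocity error for (1)? | $0.8727\ \mathrm{s}^{-1}$, both for (4) and over all estimators | III.1, IV.1 |
| Is (6), with $\delta=0$, feasible after adding finitely many undamped noise tones to (1)? | If and only if all of them exceed $r_{\max}/(2\pi)\approx0.139$ Hz | III.2 |
| Can the whole noise band be separated from a velocity with spectrum in $[-b,b]$? | If and only if $r_{\max}+b<0.2\pi\approx0.628$ rad/s | IV.2 |

The yaw-rate bound of [1] violates the last condition. Complete rejection of that noise band therefore requires a smaller turning rate or additional information, whatever estimator is used.

## V. Conclusions and future work

The feasibility of the two-vertex LMI for heading-scheduled ASV observers has been characterised. The result assumes an exact heading and isotropic, observable signal models without exponentially growing modes. With no prescribed decay rate, the LMI fails only when an admissible steady turn hides the velocity from every estimator. Otherwise, a constant gain works for all admissible manoeuvres, and its RMS noise gain satisfies a secant bound that is sharp over the class of models. The same frequency test governs the causal estimation of bounded band-limited signals.

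Several questions remain open. They include the exact feasibility condition for models that treat surge and sway differently, the largest feasible decay rate when earth-fixed modes are present, and the best exponent in (17). Sharp peak-to-peak bounds and the effect of heading noise are also left for future work.
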